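# Computing Stationary Points, on Average: Random Triangular Problems on the Cube

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X=[0,1]^n$ and $\beta(x)=Cx+c$. A point $x$ of $\mathcal X$ is *stationary* if $(z-x)\cdot\beta(x)\ge0$ for all $z$ in $\mathcal X$. Eaves [2] showed that Lemke's algorithm [4] finds such a point in finitely many pivots when the covering vector perturbs $\beta$ and leaves the constraints alone. We ask whether "finitely many" can be improved to "polynomially many on average", as it can for sign-invariant problems on the orthant [9].

It cannot. For random triangular matrices of large fixed bandwidth, with randomly labeled coordinates, the expected number of pivots is exponential in $n$ from every start chosen without looking at the data. We also find the order of the exponent for all large bandwidths.

On the cube, a start in the sense of [2] is a vector $p$ with no zero component. The initial vertex has $x^0_i=0$ if $p_i>0$ and $x^0_i=1$ if $p_i<0$. With $e=(1,\dots,1)$, the algorithm follows the solutions of

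$$Cx+c+\theta p=\mu-\lambda,\qquad 0\le x\le e,\qquad \lambda,\mu,\theta\ge0,\qquad \mu\cdot x=\lambda\cdot(e-x)=0 \tag{1}$$

from the primary ray, on which $x=x^0$, until $\theta=0$. Let $N$ be the number of linear pieces of this path, including the ray. For nondegenerate data $N$ is the number of pivots, unless $x^0$ is already stationary.

To describe the data, fix a bandwidth $b\le n$ and draw the following independently.

- For $1\le i-j\le b$, the entry $C_{ij}$ is symmetric about zero, with variance 1 and fourth moment at most 3.
- The entry $C_{ii}$ is nonzero, with second moment at most 1.
- The component $c_i$ is normal with mean 0 and variance $b$, so that $c$ and $Ce$ are of comparable size.

All other entries of $C$ are zero. Finally, relabel the coordinates by a uniformly random permutation; for $p=e$ this step makes no difference. For example, all entries in the band may be standard normal. Or the diagonal may be 1 and the rest of the band random signs, in which case $C$ is a P-matrix.

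**Theorem:** There are absolute constants $\kappa>0$ and $b_0$ such that, for $b_0\le b\le n$ and every start $p$ that depends on neither the data nor the relabeling,

(i) $\exp(\kappa n/\sqrt b)\le EN\le\exp(3n/\sqrt b)$;

(ii) $N\ge\exp(\kappa n/\sqrt b)$ with probability at least $1-n\exp(-\kappa\sqrt b)$. ⊠

For fixed $b\ge b_0$ we get $EN=2^{\Theta(n)}$, although substitution finds a stationary point in $O(n)$ operations. If $b$ is a large constant times $\log^2n$, then $\log N$ has order $n/\log n$ with probability tending to 1. For a full triangle the order is $\sqrt n$.

The general proof gives a very large $b_0$. In the Gaussian special case of Section 2, bandwidth 400 already gives an exponential expectation. Triangularity is essential to our proofs, and we claim nothing for full or symmetric random matrices.

Murty [6] constructed triangular problems on which Lemke's algorithm is exponential in the worst case. Todd [9] proved a quadratic average bound for sign-invariant linear complementarity problems with a lexicographic covering vector; see Adler and Megiddo [1] for linear programs. Todd's argument applies to our positive-diagonal data on the orthant (Section 6). Thus adding only the uncovered constraints $x\le e$ turns a quadratic average into an exponential one.

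Megiddo [5] showed, for spherically symmetric data and covering vector $e$, that the parametric ray meets exponentially many complementary cones on average. His count includes components that the algorithm does not follow, so it is not a lower bound on pivots. We know of no earlier exponential lower bound on the average number of pivots for independent sign-symmetric data.

With a positive diagonal, our problem is a feed-forward network of clipped linear units. Raghu et al. [8] proved that the expected length of a curve grows exponentially with depth in layered random networks with large weights; see also Poole et al. [7]. Section 2 uses their idea, with a norm recursion like that of Viswanath and Trefethen [10]. Our upper bound counts breakpoints through the density of the constant term, as do Hanin and Rolnick [3]. The network results concern single-valued maps. The Theorem also covers paths that turn back, allows an arbitrary $p$ acting on every coordinate, and gives the correct order of the exponent, in probability as well as in expectation when $b$ exceeds a large constant times $\log^2n$.

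## 2. A Special Case

From now on we undo the relabeling. Then $C$ is lower triangular and the components of $p$ are randomly shuffled. Let $\mathcal F_j$ be the information in the first $j$ rows of $(C,c,p)$, and put

$$y_j=c_j+\theta p_j+\sum_{l<j}C_{jl}x_l .$$

The *window* of $j$ is the set of indices $l\ge1$ with $j-b\le l<j$.

In this section $p=e$, the off-diagonal entries of the band are standard normal, and each $C_{jj}$ is the absolute value of a standard normal. For each $\theta$ there is then one stationary point $x(\theta)$, and $x_j$ is the point of $[0,1]$ nearest to $-y_j/C_{jj}$.

**Lemma 1:** In this case, if $400\le b\le n$, $\ell=\lceil b/2\rceil$ and $m=\lfloor n/\ell\rfloor$, then

$$EN\ \ge\ \frac1{3b}\left(\exp(0.0375\sqrt b)-1\right)^{m-1}\ \ge\ \frac{1.11^{\,m-1}}{3b}.$$

**Proof:** Fix $\theta$ in $[0,1]$. The derivative $v=dx/d\theta$ exists almost surely. Write $d=C_{jj}$ and $W=1+\sum_{l<j}C_{jl}v_l$. Then $v_j=-W/d$ if $-d<y_j<0$, and $v_j=0$ otherwise.

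Condition on $\mathcal F_{j-1}$. Let $\bar x,\bar v$ be the restrictions of $x,v$ to the window of $j$, and let $0\le Q\le|\bar v|$. The pair $(y_j,W)$ is normal and independent of $d$. The variance of $y_j$ is $b+|\bar x|^2$, which lies in $[b,2b]$, so

$$P(-d<y_j<0\mid d)\ge\frac{d}{\sqrt{4\pi b}}\exp\left(-\frac{(d+1)^2}{2b}\right).$$

Given $y_j$, the variance of $W$ is

$$|\bar v|^2-\frac{(\bar x\cdot\bar v)^2}{b+|\bar x|^2}\ge \frac{Q^2}2 .$$

The function $w\mapsto\sqrt{Q^2+w^2/d^2}$ is even and convex. Its conditional expectation therefore does not increase if $W$ is replaced by $Q\xi/\sqrt2$, with $\xi$ an independent standard normal. Put $\psi(d)=E_\xi\sqrt{d^2+\xi^2/2}-d$. We obtain

$$E\sqrt{Q^2+v_j^2}-Q\ \ge\ \frac{Q}{\sqrt{4\pi b}}\;E\left[\psi(d)\exp\left(-\frac{(d+1)^2}{2b}\right)\right].$$

Both factors in the bracket decrease with $d$, so the last expectation is at least $(1-2/b)E\psi(d)$. By Cauchy–Schwarz,

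$$\sqrt{d^2+\xi^2/2}\ge\frac{d^2+\xi^2/\sqrt2}{\sqrt{d^2+\xi^2}}.$$

Since $d^2$ and $\xi^2$ are exchangeable, this gives

$$E\psi(d)\ge\tfrac12(1+1/\sqrt2)\sqrt{\pi/2}-\sqrt{2/\pi}>0.2718 .$$

Hence, for $b\ge400$,

$$E\left[\sqrt{Q^2+v_j^2}\;\Big|\;\mathcal F_{j-1}\right]\ge(1+0.076/\sqrt b)\,Q\ge\exp(0.075/\sqrt b)\,Q. \tag{2}$$

Divide the first $m\ell$ indices into consecutive blocks of $\ell$, and let $R_t$ be the norm of $v$ on block $t$. Block $t$ lies in the window of every index of block $t+1$. Starting from $Q=R_t$ and applying (2) at each index of block $t+1$, we get

$$E[R_t+R_{t+1}\mid\mathcal F_{t\ell}]\ge E\left[\sqrt{R_t^2+R_{t+1}^2}\;\Big|\;\mathcal F_{t\ell}\right]\ge\exp(0.0375\sqrt b)\,R_t .$$

Also $ER_1\ge E|v_1|\ge(1-2/b)/\sqrt{2\pi b}\ge1/(3\sqrt b)$. Finally, each piece of the path has length at most $\sqrt b$ in the coordinates of block $m$. Thus $\int_0^1R_m\,d\theta\le N\sqrt b$, and we take expectations. ⊠

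This argument gives only an expectation. It also fails when diagonal entries are negative, for then $x$ need not be a function of $\theta$, and (1) may have components other than the path. We next replace derivatives by pairs of points on the path.

## 3. Overview of Lifting

Let $S_j$ be the set of $(\theta,x_1,\dots,x_j)$ that solve the problem formed by the first $j$ rows of (1), and let $S_0=[0,\infty)$. A point $(z,x_j)$ belongs to $S_j$ if and only if $z$ is in $S_{j-1}$ and one of the following holds:

$$x_j=0,\ \ y_j(z)\ge0;\qquad 0\le x_j\le1,\ \ y_j(z)=-C_{jj}x_j;\qquad x_j=1,\ \ y_j(z)\le-C_{jj}. \tag{3}$$

We say that $(z,x_j)$ lies *above* $z$. Let $J_j$ be the closed interval with ends $0$ and $-C_{jj}$. If $y_j(z)$ is outside $J_j$, then exactly one point lies above $z$. It has $x_j=0$ if $y_j(z)$ is to the right of $J_j$, and $x_j=1$ if to the left.

Choosing one alternative of (3) for each index gives a convex subset of a line parametrized by $\theta$. The nonempty sets so obtained are the *pieces* of $S_j$.

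Call an index $i$ *tight* at a point if two of its alternatives hold there. On each of the finitely many lines, $y_i$ is affine in $\theta$. Its slope does not depend on $c$, and its constant term is $c_i$ plus a function of $c_1,\dots,c_{i-1}$. Since $c$ has a density, almost surely:

- no two indices are tight at the same point;
- no index is tight at $\theta=0$;
- $y_i$ has nonzero slope wherever $i$ is tight.

So the problem is nondegenerate. The set $S_j$ is a disjoint union of polygonal paths and loops, and the endpoints of the paths are exactly its points with $\theta=0$.

For large $\theta$ only the initial vertex is stationary. The component $P_j$ containing the primary ray therefore ends at $\theta=0$. The path of the algorithm is $P_n$. Let $\Gamma_j$ be the part of $P_j$ from its last point with $\theta=1$ to its end, oriented in that direction.

**Lemma 2:** Deleting $x_j$ maps $P_j$ into $P_{j-1}$. It maps $\Gamma_j$ onto $\Gamma_{j-1}$, first point to first point and last to last. If the *lift* of $u\in\Gamma_{j-1}$ is the first point of $\Gamma_j$ above $u$, then lifting preserves order and takes ends to ends.

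**Proof:** The image of $P_j$ is a connected subset of $S_{j-1}$ meeting the primary ray, so it lies in $P_{j-1}$. The end goes to the end, because these are the only points with $\theta=0$.

Without its first point, $\Gamma_j$ is connected, contains the end, and has $\theta<1$. Its image therefore lies in the component of $P_{j-1}\cap\{\theta<1\}$ that contains the end. That component is $\Gamma_{j-1}$ without its first point. By continuity the first point goes to the first point. The remaining assertions follow from the intermediate value theorem. ⊠

Note that $\Gamma_j$ and the lifts to it are determined by $\mathcal F_j$. Lifting a point does not change the coordinates it already has.

## 4. The General Case

Multiplying $p$ by a positive number does not change $N$. We may therefore assume that $\sqrt b$ is a median of the $|p_i|$. If $j\le n/4$, then given $\mathcal F_{j-1}$ each of the events $|p_j|\le\sqrt b$ and $|p_j|\ge\sqrt b$ has probability at least $1/4$. This is the only use of the relabeling.

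Say that $j$ *separates* two points of $\Gamma_{j-1}$ if one lift has $x_j=0$ and the other has $x_j=1$.

**Lemma 3:** There is an absolute constant $\alpha>0$ with the following property. Let $b\ge25$ and $j\le n/4$, and let $u,v$ be points of $\Gamma_{j-1}$ determined by $\mathcal F_{j-1}$. Suppose either

(a) $u$ and $v$ are at distance at least 10 in the coordinates of the window of $j$, or

(b) $u$ is the first point of $\Gamma_{j-1}$ and $v$ is the last.

Then, given $\mathcal F_{j-1}$, the index $j$ separates $u$ and $v$ with probability at least $\alpha/\sqrt b$.

**Proof:** Write $y_j(u)=c_j+U$ and $y_j(v)=c_j+V$. Then

$$U-V=t+W,\qquad t=(\theta_u-\theta_v)p_j,\qquad W=\sum_{l<j}C_{jl}(u_l-v_l).$$

Consider the event

$$|U-V|\ge5,\qquad |V|\le7\sqrt b,\qquad |C_{jj}|\le2 . \tag{4}$$

By Chebyshev's inequality, $|\sum_{l<j}C_{jl}v_l|>6\sqrt b$ has probability at most $1/36$.

In case (a), condition on a value of $p_j$ with $|p_j|\le\sqrt b$. The variable $W$ is symmetric, with $EW^2\ge100$ and $EW^4\le3(EW^2)^2$. The Paley–Zygmund inequality gives

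$$P(|W|\ge5)\ge P(W^2\ge EW^2/4)\ge3/16.$$

By symmetry, $P(|t+W|\ge5)\ge3/32$. Since $|\theta_vp_j|\le\sqrt b$, the first two conditions of (4) hold with probability at least $3/32-1/36>1/16$.

In case (b), condition on a value of $p_j$ with $|p_j|\ge\sqrt b$. Now $\theta_v=0$ and $|t|\ge5$, and $tW\ge0$ with probability at least $1/2$. The first two conditions again hold with probability greater than $1/16$.

The third condition is independent of the others and has probability at least $3/4$. So in both cases (4) has probability at least $3/256$.

The event (4) does not involve $c_j$. Suppose it holds with $U-V\ge5$; the other sign is symmetric. If $-3<c_j+V<-2$, then $y_j(v)<-2$ and $y_j(u)>2$, so $j$ separates the points. These values of $c_j$ form an interval of length 1 within $[-8\sqrt b,8\sqrt b]$. We may take $\alpha=3\varphi(8)/256$, where $\varphi$ is the standard normal density. ⊠

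**Proof of the lower bounds in the Theorem:** Put

$$\ell=\lceil800\sqrt b/\alpha\rceil,\qquad m=\lfloor n/(4\ell)\rfloor,\qquad a=\lfloor b/\ell\rfloor-1 .$$

Take $b_0$ so large that $\ell\le b/8$. Then $m\ge n/(8\ell)$ and $a\ge b/(2\ell)$. For $1\le t\le m$, *round* $t$ consists of the indices $(t-1)\ell+1,\dots,t\ell$.

We maintain a subdivision of $\Gamma_j$ into arcs, beginning with the single arc $\Gamma_0$, called the *root*. At each index we lift the ends of all arcs. By Lemma 2 this gives a subdivision of the next curve.

Suppose that at least 400 indices of round $t$ have separated the ends of an arc. At the close of the round these ends are at distance at least 20 in the coordinates of the round. We then *cut* the arc at its first point at distance 10 from its beginning, measured in those coordinates. Each of the two new arcs has its ends at distance at least 10 in those coordinates. We say that both are *born* in round $t$.

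Call an arc *young* in round $t$ if it is the uncut root or was born in one of the preceding $a$ rounds. Since $(a+1)\ell\le b$, Lemma 3 applies to a young arc at every index of the round. The number of indices separating its ends therefore stochastically dominates a binomial variable of mean at least 800. By Chebyshev's inequality,

$$P(\text{a given young arc is cut in round }t\mid\mathcal F_{(t-1)\ell})\ge0.99 . \tag{5}$$

We shall not need any independence between different arcs.

Let $Z_t$ be the number of arcs born in round $t$, and let $M_t$ be the total number of arcs after that round, with $M_0=1$. Lift the final subdivision to $\Gamma_n$. Every arc other than the root has length at least 10 in the $x$ coordinates, whereas every piece has length at most $\sqrt n$. Hence

$$N\ge10M_m/\sqrt n\qquad\text{whenever }M_m\ge2 . \tag{6}$$

By (5), $EZ_1\ge1.98$ and $EZ_{t+1}\ge1.98\,EZ_t$. Since $Z_m$ is either zero or between 2 and $M_m$, (6) gives

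$$EN\ge10\cdot1.98^m/\sqrt n . \tag{7}$$

For (ii), let $D_s$, for $s\le m-a$, count the arcs born in round $s$ and not cut in the next $a$ rounds. By (5), $E[D_s\mid\mathcal F_{s\ell}]\le100^{-a}Z_s$. By Markov's inequality, outside an event of probability at most $4m\,100^{-a}$ we have $D_s\le Z_s/4$ for all $s$. In that case the number of arcs that are not young in round $t$ is at most

$$\tfrac14\sum_{s<t}Z_s=\tfrac12(M_{t-1}-1).$$

So in every round at least half of the arcs are young.

Call a round *bad* if more than half of its young arcs remain uncut. By (5) and Markov's inequality, this has conditional probability at most $0.02$. The probability of $m/2$ or more bad rounds is thus at most $2^m(0.02)^{m/2}\le2^{-m}$.

Outside the two exceptional events, at least $m/2$ rounds multiply the number of arcs by at least $5/4$, and no round decreases it. By (6),

$$P\left(N\ge10\,(5/4)^{m/2}/\sqrt n\right)\ge1-4m\,100^{-a}-2^{-m}. \tag{8}$$

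Now $m$ is at least a constant times $n/\sqrt b$, and $a$ is at least a constant times $\sqrt b$. Also $n/\sqrt b\ge\sqrt n\ge\sqrt b$ and $4m+1\le n$. For small $\kappa$ and large $b_0$, (7) and (8) give the lower bound in (i) and assertion (ii). ⊠

The upper bound counts all pieces of $S_n$, whether or not they lie on the path.

**Lemma 4:** For $2\le b\le n$ and every fixed $p$, we have $EN\le3nb\exp(2n/\sqrt b)$.

**Proof:** Condition on the relabeling. Let $\varphi_b$ be the density of $c_j$, and let $\rho=1/\sqrt{2\pi b}$ be its maximum. Put $G_j=\sum_{l\le j}|C_{jl}|$ and

$$w_j(\theta)=|p_j|\;E\max_{|r|\le G_j}\varphi_b(\theta p_j+r),\qquad w=\sum_{j=1}^nw_j .$$

These functions are not random, and

$$\int_0^\infty w_j\,d\theta=\tfrac12+\rho EG_j\le\tfrac12+\rho(b+1).$$

Condition on $\mathcal F_{j-1}$. Let $\sigma$ be a piece of $S_{j-1}$, and let $\Delta x$ be the change of $x$ along it, which is zero for the ray. Let $\eta\in J_j$ depend on $C$ but not on $c_j$, and write $h=y_j-c_j$.

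Given $C$, the probability that $y_j$ takes the value $\eta$ on $\sigma$ is $\int_\sigma\varphi_b(h-\eta)\,|dh|$. Moreover $h-\eta=\theta p_j+r$ with $|r|\le G_j$. Splitting $dh$ into its $x$ part and its $\theta$ part gives

$$P(y_j=\eta\text{ somewhere on }\sigma)\le\rho\,E\Big|\sum_{l<j}C_{jl}\Delta x_l\Big|+\int_\sigma w_j\,d\theta . \tag{9}$$

Define the *size* of a piece, or of a subsegment of one, by

$$s(\sigma)=|\Delta x|+\rho^{-1}\int_\sigma w\,d\theta.$$

The right side of (9) is at most $\rho s(\sigma)$.

Traverse $\sigma$ in the direction of increasing $\theta$. If $y_j$ meets $J_j$ on $\sigma$, it either begins in $J_j$ or enters through one end, which is determined by the slope of $h$. Since $E|C_{jj}|\le1$, the probability of meeting $J_j$ is at most $\rho(1+s(\sigma))$. Also, if $\sigma'$ is the part of $\sigma$ where $y_j\in J_j$, then $Es(\sigma')\le\rho s(\sigma)$.

If $\sigma'$ is empty, one piece of the same size lies above $\sigma$. Otherwise at most three pieces do. They cover $\sigma\setminus\sigma'$ once and $\sigma'$ at most three times, and $x_j$ varies on only one of them, by at most 1. Their total size is therefore at most $s(\sigma)+2s(\sigma')+1$.

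Let $\Phi_j=\sum_\sigma(1+s(\sigma))$, summed over the pieces of $S_j$. We have shown that

$$E[\Phi_j\mid\mathcal F_{j-1}]\le(1+5\rho)\Phi_{j-1}\le(1+2/\sqrt b)\Phi_{j-1}.$$

Finally, $N\le\Phi_n$ and $\Phi_0\le1+n(\sqrt{\pi b/2}+b+1)\le3nb$. ⊠

For $n\ge b\ge b_0$ we have $3nb\le\exp(\sqrt n)\le\exp(n/\sqrt b)$. This completes the proof of the Theorem.

## 5. An Example

To illustrate lifting, take

$$C=\begin{pmatrix}1&0\\5&-1\end{pmatrix},\qquad c=\begin{pmatrix}-4\\-6\end{pmatrix},\qquad p=\begin{pmatrix}1\\1\end{pmatrix}.$$

The path $P_1$ has three pieces, and $x_1$ rises from 0 to 1 as $\theta$ falls from 4 to 3. Along $P_1$ the function $y_2=\theta+5x_1-6$ falls to $-2$, rises to $2$, and falls to $-1$. So it crosses $J_2=[0,1]$ on each piece. The vertices of $P_2$, in order, are as follows.

| $t$ | $x$ | $\theta$ |
|---|---|---|
| 0 | $(0,0)$ | $6$ |
| 1 | $(0,1)$ | $7$ |
| 2 | $(0,1)$ | $4$ |
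| 3 | $(3/4,1)$ | $13/4$ |
| 4 | $(1/2,0)$ | $7/2$ |
| 5 | $(1,0)$ | $3$ |
| 6 | $(1,0)$ | $1$ |
| 7 | $(1,1)$ | $2$ |
| 8 | $(1,1)$ | $0$ |

Here $N=9$, with one piece for each face of the square. The projection to $P_1$ doubles back three times, which is why Lemma 2 lifts a point to the first point above it. The new coordinate runs across $[0,1]$ three times, and a third row could react to each of these runs.

## 6. Appendix

This section shows that three features of the Theorem are needed.

**The bandwidth must not be too small.** If the diagonal is positive and $b\le6$, then $EN\le200n+1$.

Here $x$ is a function of $\theta$. Let $V_j$ be the expected total variation of $x_j$, and fix $t$ in $[0,1]$. Sum (9) over all pieces. The expected number of $\theta$ with $y_j=-tC_{jj}$ is then at most $\rho\sum_lV_l+2$, the sum being over the window of $j$. Integrating over $t$ gives the same bound for $V_j$. As $\rho b<0.98$, induction shows that this bound is at most 100. Every breakpoint is counted by some $j$ with $t=0$ or $t=1$, which proves the claim.

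**The start must not depend on the data.** Almost surely some $p>0$ gives $N\le2n+1$.

Suppose $p_1,\dots,p_{j-1}$ have been chosen. All pieces of $P_{j-1}$ but the last lie in $\theta\ge\delta$ for some $\delta>0$. Choose $p_j$ with $\delta p_j>|c_j|+G_j$. Then one piece lies above each of those pieces, and at most three lie above the last. So $P_j$ has at most two more pieces than $P_{j-1}$.

**The constraints $x\le e$ are needed.** Assume a positive diagonal and replace the cube by the orthant. Take $p_i=\epsilon^i$ in the labeling presented to the algorithm. Then, for every $b$,

$$\limsup_{\epsilon\to0}EN\le n(n+3)/2 .$$

The argument is Todd's [9]. We repeat it because our matrices have prescribed zeros.

All principal submatrices of $C$ are P-matrices, so each principal subproblem has a unique solution, which is continuous in the constant vector. Call a set $F$ *feasible* if the basic solution with $x_i=0$ off $F$ and $\mu_i=0$ on $F$ is nonnegative. Then $N$ is at most the number of sets that are feasible for some $\theta$.

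Suppose $F$ is feasible at $\theta_\epsilon$ for a sequence $\epsilon\to0$. Pass to a subsequence on which every $\theta_\epsilon\epsilon^i$ converges in $[0,\infty]$. If all limits are infinite, then $F$ is empty. Otherwise let $k$ be the first index with a finite limit $t$; the later limits are zero.

The solution of the subproblem on $I_k=\{k,\dots,n\}$ stays bounded. Padded with zeros, it eventually solves the whole problem, with $\mu_i>0$ for $i<k$. By uniqueness $F\subset I_k$, and in the limit $F$ is feasible for that subproblem with constant vector $c+te_k$, where $e_k$ is the $k$th unit vector. The empty set also has this form, with $k=n$ and $t$ large.

Now fix $k$ and $F\subset I_k$, and let $r=|I_k|$. The $r$ basic variables are affine functions of $t\in\mathbb R$. Almost surely none vanishes identically and no two vanish together, so at most $r+1$ sign patterns occur.

For a diagonal sign matrix $D$, the data $(DCD,Dc)$ have the same distribution as $(C,c)$. This change multiplies the $i$th basic variable by $D_{ii}$ and replaces $t$ by $D_{kk}t$. Hence $F$ is feasible for some $t$ with probability at most $(r+1)2^{-r}$. Summing over $F$ and $k$ gives $n(n+3)/2$. Since $N\le2^n$, the reverse Fatou inequality completes the argument.
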